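# Past and Future in Phenesthe+ without Kamp's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitsikalis, Lisitsa and Totzke compared TPhL, the language of the event processing system Phenesthe+, with classical logics over the natural numbers. Its original fragment of events and states is as expressive as pure past LTL, the extended fragment is as expressive as LTL with past and future, and the whole language is strictly weaker than dyadic first-order logic. Their translations into LTL rely on the expressive completeness theorems of Kamp and of Gabbay et al.

We prove the three results by structural induction, using no external theorem. A state, which holds on disjoint intervals, is represented by a single LTL formula, and each operator becomes a short LTL expression. We read three semantic clauses, for membership, difference and union, as the original explanations and translations indicate. Taking any of them literally makes the pure past result false. The other two results also hold with the literal difference and union.

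## 1 Introduction

Languages for complex event processing describe things that happen at an instant together with things that last. Linear Temporal Logic (LTL) speaks only of instants, so it is natural to ask how much interval operators add to it.

For the language TPhL, which extends that of [8], this question was answered by Pitsikalis, Lisitsa and Totzke [9]. They describe each state by three first-order formulae, for the starts, interiors and ends of its intervals. They then obtain LTL formulae from the theorems of Gabbay et al. [3] and Kamp [5]. Both theorems are substantial, and several cases of the first-order translation are left to the reader. We know of no other proof.

In this work we remove the detour through first-order logic. Call $t$ a *step* of the interval $[a,b]$ if $a\le t<b$. A family of disjoint intervals is determined by its set of steps, so one LTL formula can describe a state. Union, intersection and difference then become Boolean connectives, and the maximal range operator becomes a single 'since'. Representing intervals in this way is familiar in monitoring [6], and the closest precedent for the past fragment is due to Havelund and Roşu [4]. Our contributions, for the semantics of Section 2, are:

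- a direct proof, covering every operator, of both equivalences with LTL;
- corrected translations of 'since' and 'next' into TPhL;
- a two-model proof of the separation from dyadic first-order logic (DFO);
- an account of what changes when three clauses of [9] are taken literally.

Section 2 recalls the language and Section 3 illustrates the idea. Section 4 contains the whole proof. Section 5 treats the literal clauses, and Section 6 discusses related work.

## 2 The Language of Phenesthe

**Syntax.** There are event propositions $e$, state propositions $s$ and dynamic propositions $d$. We assume that there is at least one event proposition, and write $\top$ for $e\vee\neg e$. Event, state and dynamic formulae (the sets $\Phi^\bullet,\Phi^-,\Phi^=$ of [9]) are given respectively by

$$
\begin{aligned}
\alpha,\beta&::= e\mid\neg\alpha\mid\alpha\wedge\beta\mid\alpha\vee\beta\mid\mathsf{start}(\sigma)\mid\mathsf{end}(\sigma)\mid\alpha\in\sigma\\
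\sigma,\tau&::= s\mid\alpha\rightarrowtail\beta\mid\alpha\looparrowright\beta\mid\sigma\sqcup\tau\mid\sigma\sqcap\tau\mid\sigma\setminus\tau\mid\sigma\ \mathsf{filter}_{\square}\ n\\
\delta&::= d\mid\phi\ R\ \psi .
\end{aligned}
$$

Here $\square\in\{<,\ge,=\}$, $n\in\mathbb N\cup\{\infty\}$, and $R$ is one of the seven relations tabulated below. The arguments $\phi,\psi$ are state or dynamic formulae. Event formulae are also allowed on either side of `before`, on the left of `starts` and `finishes`, and on the right of `contains`.

The fragment $\mathit{TPhL}^-$ consists of the event and state formulae. Its subfragment $\mathit{TPhL}^-_o$ omits $\looparrowright$ and $\mathsf{filter}$.

**Semantics.** Instants are natural numbers. An *interval* is $[a,b]$ with $a\in\mathbb N$ and $a<b\le\infty$, where $[a,\infty]$ stands for $[a,\infty)$. A model assigns a set of instants to each $e$, a set of pairwise disjoint intervals to each $s$, and an arbitrary set of intervals to each $d$. The *intervals of* a formula are those on which it holds.

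The Boolean connectives are standard. The other event formulae are interpreted as follows.

- $\mathsf{start}(\sigma)$ and $\mathsf{end}(\sigma)$ hold at the left and at the finite right endpoints, respectively, of the intervals of $\sigma$.
- $\alpha\in\sigma$ holds at $t$ iff $\alpha$ holds at $t$ and some interval of $\sigma$ contains $t$.

For the two range operators, call an instant a *stop* if it satisfies $\beta\wedge\neg\alpha$.

- $\alpha\rightarrowtail\beta$ holds on $[a,b]$ iff $\alpha$ holds at $a$, every earlier $\alpha$-instant is followed by a stop before $a$, and $b$ is the first stop after $a$ (or $\infty$ if there is none).
- $\alpha\looparrowright\beta$ holds on $[a,b]$ iff $\alpha$ holds at $a$, $b<\infty$ is a stop, and neither $\alpha$ nor $\beta$ holds strictly between them.

The remaining operators act on states.

- $\sigma\sqcup\tau$ holds on the maximal *linked unions*. A linked union is the union of a finite or infinite sequence of intervals of $\sigma$ or $\tau$, each sharing an instant with the next.
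- $\sigma\sqcap\tau$ holds on the maximal intervals that lie in an interval of $\sigma$ and in an interval of $\tau$.
- $\sigma\setminus\tau$ holds on the maximal intervals that lie in an interval of $\sigma$ and share at most one instant with each interval of $\tau$.
- $\sigma\ \mathsf{filter}_\square\ n$ holds on the intervals $[a,b]$ of $\sigma$ with $b-a\mathrel{\square}n$.

Finally, $\phi\ R\ \psi$ holds on $[a,b]$ iff there are *witnesses* $[a_1,b_1]$ for $\phi$ and $[a_2,b_2]$ for $\psi$, with $a=\min(a_1,a_2)$ and $b=\max(b_1,b_2)$, that satisfy the condition below. For this purpose an event formula true at $t$ holds on $[t,t]$.

| $R$ | Condition |
|---|---|
| `before` | $b_1<a_2$, and strictly between them no interval of $\phi$ ends and no interval of $\psi$ starts |
| `meets` | $b_1=a_2$ |
| `overlaps` | $a_1<a_2<b_1<b_2$ |
| `starts` | $a_1=a_2$ and $b_1<b_2$ |
| `finishes` | $a_2<a_1$ and $b_1=b_2$ |
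| `equals` | $a_1=a_2$ and $b_1=b_2$ |
| `contains` | $a_1<a_2$ and $b_2<b_1$ |

**Conventions.** In three places the formal clauses of [9] differ from the accompanying text or translations, and we have followed the latter.

- **(C1)** Membership counts unbounded intervals, as the translations in [9] do. The printed clause mentions only bounded ones.
- **(C2)** A difference may touch a removed interval at an endpoint. This matches the explanation in [9] that a state has ceased to be true at its right endpoint. The printed clause asks for an empty intersection of closed intervals.
- **(C3)** Union is coalescing, as described in [9]. The printed clause loses a coalesced interval when two distinct constituents share its start or its end.

Section 5 shows that the pure past result of [9] needs each of these conventions.

## 3 An example

Suppose a vessel enters a port ($\alpha$) at times 1, 3 and 7, and moors ($\beta$) only at time 5. Then $\alpha\rightarrowtail\beta$ holds on $[1,5]$ and $[7,\infty]$. Its steps are $1,2,3,4,7,8,\dots$, which are exactly the instants with no mooring since the latest entry. That is a statement about the past.

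The waiting time $\alpha\looparrowright\beta$ holds only on $[3,5]$. Its steps, 3 and 4, satisfy the further condition that a mooring comes before the next entry. That is a statement about the future.

## 4 Expressiveness

We first show that $\mathit{TPhL}^-_o$ matches pure past LTL. We then extend both translations to $\mathit{TPhL}^-$ and full LTL, and finally compare TPhL with DFO.

### 4.1 Preliminaries

**LTL.** The logic LTL[XU,YS] has the Boolean constants and connectives and four modalities. At an instant $t$:

- $\mathsf Xf$ holds iff $f$ holds at $t+1$;
- $\mathsf Yf$ holds iff $t>0$ and $f$ holds at $t-1$;
- $f\,\mathsf U\,g$ holds iff $g$ holds at some $u\ge t$ and $f$ holds throughout $[t,u)$;
- $f\,\mathsf S\,g$ holds iff $g$ holds at some $u\le t$ and $f$ holds throughout $(u,t]$.

The pure past fragment LTL[YS] omits $\mathsf X$ and $\mathsf U$. We write ${\uparrow}f=f\wedge\neg\mathsf Yf$ and ${\downarrow}f=\neg f\wedge\mathsf Yf$.

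As in [9], LTL formulae are evaluated in the *faithful* model associated with a TPhL model. This keeps the event propositions and replaces each $s$ by propositions $s_+,s_\in,s_-$, true at the starts, interior instants and ends of the intervals of $s$. Ordinary LTL models are the case with only event propositions. We write $\equiv$ for truth at the same instants in all models.

**Runs.** A *run* of $f$ is a maximal interval all of whose steps satisfy $f$.

**Lemma 1.**

1. *Distinct runs of $f$ are disjoint, and an interval lies in a run iff all its steps satisfy $f$. The formulae ${\uparrow}f$, $f\wedge\mathsf Yf$ and ${\downarrow}f$ hold exactly at the starts, interior instants and ends of runs. Moreover, $[a,b]$ is a run iff*

$$
{\uparrow}f\text{ holds at }a,\qquad f\wedge\mathsf Yf\text{ holds throughout }(a,b),\qquad {\downarrow}f\text{ holds at }b\text{ if }b<\infty. \tag{1}
$$

2. *If $f$ holds exactly at the steps of a family of pairwise disjoint intervals, then these intervals are the runs of $f$.*

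*Proof.* By maximality, $[a,b]$ is a run iff $[a,b)$ is a maximal block of consecutive instants satisfying $f$. If $b$ is finite then $f$ fails at $b$, so the next run starts after $b$. This gives part 1.

For part 2, let $[a,b]$ belong to the family. If $f$ held at $a-1$ or at $b$, that instant would be a step of another member, which would then contain $a$ or $b$. Hence every member is a run. Every run shares a step with a member, and so equals it. ∎

### 4.2 $\mathit{TPhL}^-_o$ and Pure Past LTL

**Theorem 1.** *Under the semantics of Section 2, $\mathit{TPhL}^-_o$ and LTL[YS] are equally expressive, in the following sense.*

1. *Every event formula is equivalent to an LTL[YS] formula.*
2. *For every state formula $\sigma$ there are LTL[YS] formulae $\sigma^+,\sigma^\in,\sigma^-$ such that, in every model, $\sigma$ holds on $[a,b]$ iff $\sigma^+$ holds at $a$, $\sigma^\in$ holds throughout $(a,b)$, and $\sigma^-$ holds at $b$ if $b<\infty$.*
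3. *Every LTL[YS] formula is equivalent to an event formula.*

*Proof.* **Into LTL.** We define a translation $(\cdot)^*$ such that

$$
\alpha^*\equiv\alpha,\qquad\text{and the intervals of }\sigma\text{ are the runs of }\sigma^*. \tag{2}
$$

Parts 1 and 2 then follow from (1). The translation commutes with the Boolean connectives. With $f=\sigma^*$ and $g=\tau^*$, its other clauses are

$$
\begin{aligned}
e^*&=e, & s^*&=s_+\vee s_\in,\\
\mathsf{start}(\sigma)^*&={\uparrow}f, & (\sigma\sqcap\tau)^*&=f\wedge g,\\
\mathsf{end}(\sigma)^*&={\downarrow}f, & (\sigma\setminus\tau)^*&=f\wedge\neg g,\\
(\alpha\in\sigma)^*&=\alpha^*\wedge(f\vee\mathsf Yf),\qquad & (\sigma\sqcup\tau)^*&=f\vee g,\\
&& (\alpha\rightarrowtail\beta)^*&=(\neg\beta^*)\,\mathsf S\,\alpha^*.
\end{aligned}
$$

We prove (2) by induction. The event clauses follow from Lemma 1(1), and the clause for $s$ from Lemma 1(2).

*Intersection and difference.* An interval lies in an interval of $\sigma$ iff all its steps satisfy $f$, and likewise for $\tau$ and $g$. It shares at most one instant with each interval of $\tau$ iff none of its steps satisfies $g$. Taking maximal intervals gives both clauses.

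*Union.* Every step of a linked union is a step of one of its members, so the union lies in a run of $f\vee g$. Conversely, given such a run, choose for each of its steps an interval of $\sigma$ or $\tau$ having that step. The chosen intervals lie in the run and cover it, and those chosen for $t$ and $t+1$ share the instant $t+1$. So the runs are exactly the maximal linked unions.

*Maximal range.* Let $h=(\neg\beta^*)\,\mathsf S\,\alpha^*$. By considering the latest $\alpha$-instant, we see that $h$ holds at $t$ iff some $\alpha$-instant $u\le t$ has no stop in $(u,t]$. The intervals of $\alpha\rightarrowtail\beta$ therefore start exactly where $\alpha^*\wedge\neg\mathsf Yh$ holds. Since

$$h\equiv\alpha^*\vee(\neg\beta^*\wedge\mathsf Yh),$$

this condition is ${\uparrow}h$. The same equivalence shows that $h$, once true, first fails at the next stop, and never fails if there is none. So these intervals are the runs of $h$.

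**From LTL.** Define

$$
\mathsf{now}(\sigma)=(\neg\mathsf{end}(\sigma))\in\sigma,\qquad
\mathsf{prev}(\sigma)=(\neg\mathsf{start}(\sigma))\in\sigma,\qquad
c(\alpha)=\alpha\rightarrowtail\top .
$$

Applying the translation just proved correct, with $f=\sigma^*$, gives

$$
\begin{aligned}
\mathsf{now}(\sigma)&\equiv\neg{\downarrow}f\wedge(f\vee\mathsf Yf)\equiv f,\\
\mathsf{prev}(\sigma)&\equiv\neg{\uparrow}f\wedge(f\vee\mathsf Yf)\equiv\mathsf Yf,\\
c(\alpha)^*&\equiv\bot\,\mathsf S\,\alpha^*\equiv\alpha .
\end{aligned}
$$

Event formulae are therefore closed, up to equivalence, under both past modalities:

$$
\mathsf Y\alpha\equiv\mathsf{prev}(c(\alpha)),\qquad
\alpha\,\mathsf S\,\beta\equiv\mathsf{now}(\beta\rightarrowtail\neg\alpha).
$$

They are closed under the Boolean connectives by definition. They also express the atoms $e,s_+,s_-,s_\in$, as $e$, $\mathsf{start}(s)$, $\mathsf{end}(s)$ and $\mathsf{now}(s)\wedge\mathsf{prev}(s)$. Part 3 follows by induction. ∎

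### 4.3 $\mathit{TPhL}^-$ and LTL[XU,YS]

**Theorem 2.** *Under the semantics of Section 2, the three statements of Theorem 1 hold for $\mathit{TPhL}^-$ and LTL[XU,YS].*

*Proof.* We add two cases to each of the previous inductions.

**Into LTL.** *Minimal range.* With $\nu=\neg\alpha^*\wedge\neg\beta^*$, put

$$
(\alpha\looparrowright\beta)^*=(\nu\,\mathsf S\,\alpha^*)\wedge\mathsf X\bigl(\nu\,\mathsf U\,(\beta^*\wedge\neg\alpha^*)\bigr). \tag{3}
$$

At $t$, this says that there are $a\le t<b$ with $\alpha$ at $a$, a stop at $b$, and $\nu$ strictly between them. In other words, $t$ is a step of an interval of $\alpha\looparrowright\beta$. These intervals are pairwise disjoint, because $a$ is the only $\alpha$-instant in $[a,b]$ and determines $b$. So Lemma 1(2) applies.

*Filtering.* Let $f=\sigma^*$. Put $G_n=\bigwedge_{0\le i<n}\mathsf X^if$ for finite $n$, and $G_\infty=\neg(\top\,\mathsf U\,\neg f)$. The formula

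$$L_n=f\,\mathsf S\,(f\wedge G_n)$$

holds at $t$ iff $t$ is a step of a run of $f$ of length at least $n$. Indeed, the start of such a run witnesses the 'since'. Conversely, any witness is a step of the same run as $t$ and begins $n$ consecutive steps of it. By Lemma 1(2), we may translate $\mathsf{filter}_\ge\,n$, $\mathsf{filter}_<\,n$ and $\mathsf{filter}_=\,n$ by

$$L_n,\qquad f\wedge\neg L_n,\qquad L_n\wedge\neg L_{n+1}$$

respectively, where $L_{\infty+1}$ means $\bot$.

**From LTL.** *Next.* For $\beta=\top$, equation (3) gives $\mathsf{now}(\alpha\looparrowright\top)\equiv\alpha\wedge\mathsf X\neg\alpha$. Hence

$$
\mathsf X\alpha\equiv\bigl(\alpha\wedge\neg\mathsf{now}(\alpha\looparrowright\top)\bigr)\vee\mathsf{now}\bigl((\neg\alpha)\looparrowright\top\bigr).
$$

*Until.* The formula $\alpha\,\mathsf U\,\beta$ holds at $t$ iff either $\beta$ holds at $t$, or $t$ is a step of a bounded run of $\alpha\wedge\neg\beta$ whose end satisfies $\beta$. Let $\rho=c(\alpha\wedge\neg\beta)$. The starts and ends of $\rho$ alternate and never coincide. So the runs just described are exactly the intervals of $\mathsf{start}(\rho)\looparrowright(\mathsf{end}(\rho)\wedge\beta)$, and

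$$
\alpha\,\mathsf U\,\beta\equiv\beta\vee\mathsf{now}\bigl(\mathsf{start}(\rho)\looparrowright(\mathsf{end}(\rho)\wedge\beta)\bigr).
$$

This completes both inductions. ∎

In particular, $\mathit{TPhL}^-$ is strictly more expressive than $\mathit{TPhL}^-_o$. The value of $\mathsf Xe$ at 0 depends on instant 1, and that of a pure past formula does not.

### 4.4 Expressiveness of TPhL

DFO is first-order logic over $(\mathbb N,<)$ with a binary predicate for each proposition. We represent a bounded interval $[a,b]$ by the pair $(a,b)$. The pair $(a,a)$ represents the instant $a$ for an event, and $[a,\infty]$ otherwise. A DFO formula $F(x,y)$ *defines* $\phi$ if, in every model, it holds of exactly the pairs representing the instants or intervals of $\phi$.

**Theorem 3.** *Under the semantics of Section 2, every TPhL formula is defined by a DFO formula. If $d$ is a dynamic proposition, then $x<y\wedge\neg d(x,y)$ defines no TPhL formula.*

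*Proof.* The propositions $s_+$, $s_-$ and $s_\in$ at $t$ are expressed by

$$
\exists y\,s(t,y),\qquad \exists x{<}t\ s(x,t),\qquad \exists x{<}t\,\bigl(s(x,x)\vee\exists y{>}t\ s(x,y)\bigr).
$$

The semantic clauses of LTL are first-order, so Theorem 2 yields definitions of all event and state formulae. The clause for $\phi\ R\ \psi$ is first-order in the endpoints, once we distinguish which right endpoints are infinite. The first claim follows by induction.

For the second, let $\mathcal M$ interpret every proposition as empty, and let $\mathcal M'$ differ from it only in that $d$ holds on $[0,1]$. We claim that every formula holding on $[0,1]$ in $\mathcal M$ also does so in $\mathcal M'$.

Event and state formulae have the same meaning in both models, and no dynamic proposition holds in $\mathcal M$. Suppose $\phi\ R\ \psi$ holds on $[0,1]$ in $\mathcal M$. Each witness is either an instant of an event formula or $[0,1]$ itself, so by induction it is still available in $\mathcal M'$. The comparisons between endpoints are unchanged. The extra condition of `before` is vacuous, since no instant lies strictly between 0 and 1. This proves the claim.

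However, $x<y\wedge\neg d(x,y)$ holds of $(0,1)$ in $\mathcal M$ and not in $\mathcal M'$. ∎

## 5 The literal clauses

The proofs above are complete. This section only examines the conventions of Section 2.

Taken literally, the clauses of [9] read as follows. Membership requires a bounded interval. An interval of $\sigma\setminus\tau$ shares no instant with any interval of $\tau$. A bounded interval $[a,b]$ belongs to $\sigma\sqcup\tau$ iff it is the union of a finite linked sequence with strictly increasing starts and ends, and no interval of $\sigma$ or $\tau$ outside the sequence contains $a$ or $b$. The unbounded case of union is not spelled out in [9]. We keep an unbounded coalesced interval iff just one constituent contains its start.

**Proposition 4.**

1. *Replacing any of (C1)–(C3) by its literal clause makes Theorem 1 false.*
2. *Replacing (C1) also makes Theorem 2 false.*
3. *Theorems 2 and 3 remain true if (C2), (C3) or both are replaced.*

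*Proof.* (1) In each row below, the two faithful models agree at instant 0, so no pure past formula distinguishes them there.

| Clause | Formula | True at 0 | False at 0 |
|---|---|---|---|
| membership | $\top\in s$ | $s:[0,1]$ | $s:[0,\infty]$ |
| difference | $\mathsf{start}(s\setminus r)$ | $s:[0,3],\ r:[2,3]$ | $s:[0,3],\ r:[1,3]$ |
| union | $\mathsf{start}(s\sqcup r)$ | $s:[0,2],\ r:[0,2]$ | $s:[0,2],\ r:[0,1]$ |

(2) Compare the empty model with the model whose only fact is $e$ at 0. In both, by induction, every event formula is eventually constant and every state formula has finitely many intervals. For the range operators, this is because the intervals are disjoint and $\alpha$ changes value within each bounded one. Hence $\mathsf{start}$, $\mathsf{end}$ and literal membership formulae are eventually false, as are the event propositions. Every event formula therefore has the same eventual value in the two models, whereas $\top\,\mathsf S\,e$ does not.

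(3) The translation from LTL uses neither $\setminus$ nor $\sqcup$, and the proof of Theorem 3 uses their meaning only through Theorem 2. So it suffices to restore (2) for these operators. Let $f=\sigma^*$ and $g=\tau^*$.

An interval avoids all intervals of $\tau$ iff, for each of its steps $t$, the formula $g\vee\mathsf Yg$ fails at both $t$ and $t+1$. So the literal difference translates to $f\wedge\neg(\mathsf Yg\vee g\vee\mathsf Xg)$.

For union, let $h=f\vee g$. A run of $h$ has a *tie* at a finite endpoint if two distinct intervals of $\sigma$ or $\tau$ share that endpoint. The literal union holds exactly on the runs without ties. For unbounded runs this is our definition. In the bounded case, given a sequence as in the clause, only its first member contains $a$ and only its last contains $b$, so $[a,b]$ is a run without ties. Conversely, the inclusion-maximal constituents of such a run, ordered by their starts, form a suitable sequence.

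Write $\oplus$ for exclusive or, and put

$$
p=f\wedge g\wedge\bigl((f\wedge g)\,\mathsf U\,(f\oplus g)\bigr),\qquad
q=f\wedge g\wedge\bigl((f\wedge g)\,\mathsf S\,(f\oplus g)\bigr).
$$

A run $[a,b]$ has a tie at $a$ iff $p$ holds at $a$, and a tie at a finite $b$ iff $q$ holds at $b-1$. By Lemma 1(2), the literal union translates to

$$
\bigl(h\,\mathsf S\,({\uparrow}h\wedge\neg p)\bigr)\wedge\neg\bigl(h\,\mathsf U\,(q\wedge\neg\mathsf Xh)\bigr).
$$

This restores (2). ∎

## 6 Related work & Discussion

Theorems 1–3 are the expressiveness results of Pitsikalis, Lisitsa and Totzke [9, Section 4], and parts 1 and 2 of Theorem 1 are their Theorem 3. Their intermediate first-order descriptions follow from ours by writing out the semantics of LTL.

The construction $c(\alpha)$ and the translations of $\mathsf Y$ and $\mathsf U$ are theirs, up to small simplifications. Their printed translations of $\mathsf S$ and $\mathsf X$ need repair: if $e$ holds only at 0, that of $e\,\mathsf S\,e$ is true at 1, and that of $\mathsf Xe$ is true at 0. The separating formula $\neg d(x,y)$ is also theirs, and is justified there by the absence of negation on dynamic formulae. Since `before` is not monotone in its arguments, a further argument is needed, and restricting attention to $[0,1]$ supplies it.

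Havelund and Roşu [4] showed that start, end and interval operators for monitoring are interdefinable with the standard past modalities. Our treatment of $\rightarrowtail$ is an instance of that idea, and we borrow their arrow notation. Maler and Ničković [6] pass between Boolean signals and lists of half-open intervals. The system RTEC [1] computes with lists of maximal intervals, and Mantenoglou [7] uses the Boolean form of such definitions to compile an Event Calculus into Temporal Datalog. Coalescing comes from temporal databases [2]. What we add is the observation that this representation handles every state operator of TPhL, including the future ones, so that expressive completeness is never needed.

Explicit translations also give size bounds. Each clause adds a bounded number of distinct subformulae, except that a filter with finite threshold $n$ adds $O(n)$. Both translations are therefore linear when common subformulae are shared and thresholds are written in unary. Finally, translating a state formula to LTL and back, and then applying $c$, shows that $\sqcup$, $\sqcap$, $\setminus$ and $\mathsf{filter}$ can all be eliminated from $\mathit{TPhL}^-$.
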